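# A Short Proof of the Cavity Formula for Gaussian Process Learning Curves on Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian process regression with a $p$-step random walk kernel on a large sparse random graph. Urry and Sollich derived the learning curve by the cavity and replica methods and argued that it is asymptotically exact. We prove this by elementary means. The cavity equations follow from inverting one block matrix in two different orders, and a polynomial approximation to $1/x$ shows that distant parts of the graph can be ignored. The proof covers every degree distribution of finite mean, every positive noise level, and both global and local normalisation of the kernel. It also identifies the relevant fixed point, and shows that the complex $(2p+1)\times(2p+1)$ messages can be replaced by real $p\times p$ ones. For local normalisation, an example shows that a consistency constraint conjectured to be redundant is in fact needed.

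## 1. Introduction

The *learning curve* of a Gaussian process (GP) records its mean prediction error as a function of the number of examples. When the model is correctly specified, this error is the mean posterior variance (Rasmussen and Williams, 2006). The variance is explicit for each data set, but it contains a matrix inverse, and its average is rarely known.

One exception is regression on a sparse random graph with the random walk kernel of Smola and Kondor (2003). Here Urry and Sollich (2010, 2013) expressed the learning curve through a distribution of matrix-valued messages. They differentiate a partition function, convert it by two rounds of Fourier transforms into a complex Gaussian graphical model, and assume that cavity marginals become independent. Their second derivation (Urry and Sollich, 2012) uses replicas, with a nested saddle point calculation for local normalisation. Neither derivation controls the effect of long cycles or shows that the fixed point exists, and we know of no subsequent proof.

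Our proof works directly with finite matrices and needs no partition function, Fourier transform or replica. Its plan, a local limit followed by a Schur complement, is that of Bordenave and Lelarge (2010). Their fixed point theorem concerns scalar resolvents at non-real arguments and assumes a finite second moment of the degrees, so it does not apply here. We read the auxiliary variables of Urry and Sollich as an instance of the linearisation trick (Haagerup and Thorbjørnsen, 2005; Anderson, 2013). Localising an inverse by polynomials goes back to Demko et al. (1984), and our use of exponential moments follows the idea of analytic vectors (Nelson, 1959). We prove what we need of each.

Section 2 collects the properties of the kernel, and Section 3 shows that posterior variances are determined locally. Section 4 derives the cavity recursion and completes the proof, first for global and then for local normalisation. Section 5 examines the consistency constraint, and Section 6 concludes. Appendix A verifies the familiar fact that the graphs are locally treelike.

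### 1.1 Main Results

Let $G$ be uniform among the simple graphs on $n$ vertices with given degrees $d_i$. As $n\to\infty$, the empirical degree distribution tends to $P(d)$ and its mean tends to $\bar d=\sum_d dP(d)\in(0,\infty)$. We write $\tilde P(d)=dP(d)/\bar d$. Erdős–Rényi graphs and the generalised random graphs of Britton et al. (2006) are included, by conditioning on their degrees.

Let $A$ be the adjacency matrix and $S_{ij}=A_{ij}/\sqrt{d_id_j}$, where isolated vertices are assigned $d_i=1$. For $a\ge2$ and an integer $p\ge1$, the kernel is

$$
C_{ij}=\frac{\hat C_{ij}}{\sqrt{\kappa_i\kappa_j}},\qquad \hat C=\phi(S),\qquad \phi(x)=\Big(1-\frac1a+\frac xa\Big)^p=\sum_{q=0}^pc_qx^q .
$$

*Global* normalisation takes $\kappa_i=n^{-1}\operatorname{tr}\hat C$, and *local* normalisation takes $\kappa_i=\hat C_{ii}$.

A GP with covariance $C$ is observed at $N$ independent uniform vertices, with Gaussian noise of variance $\sigma^2>0$, and $N/n\to\nu\in[0,\infty)$. Let $\epsilon_o$ be the posterior variance at a uniformly chosen vertex $o$. The learning curve is its average $\langle\epsilon_o\rangle$.

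The cavity equations use symmetric matrices $J$ and $X$, indexed by $0,1,\dots,p,\hat1,\dots,\hat p$. Up to transposition, their non-zero entries are

$$
J_{00}=c_0,\qquad J_{0q}=c_q/2,\qquad J_{q\hat q}=-\mathrm i,\qquad X_{q-1,\hat q}=\mathrm i\qquad(1\le q\le p).
\tag{1}
$$

Put $E=e_0e_0^{\mathrm T}$. For a sum $Y$ of incoming messages, define

$$
M=dJ-XYX,\qquad g_d(Y)=d\,(M^{-1})_{00},\qquad F_{d,t}(Y)=M^{-1}-\frac{d\,M^{-1}EM^{-1}}{t+g_d(Y)} .
\tag{2}
$$

For $t>0$ we have $F_{d,t}(Y)=(M+dE/t)^{-1}$. This is the update of Urry and Sollich (2013, Section 4.1), whose matrix $O$ is $d(J+E/t)$. The form (2) also makes sense at $t=0$. For isolated vertices we read $g_0$ as $g_1$.

Call a matrix *admissible* if it is a limit of matrices generated from $0$ by finitely many updates $F_{d,t}(V_1+\dots+V_{d-1})$ with $d\ge1$ and $t\ge0$. A distribution is admissible if it is carried by such matrices. Below, $\gamma$ is an independent Poisson variable of mean $\nu$.

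**Theorem.** *All the inverses below exist almost surely.*

**(a) Global normalisation.** *For each $\kappa>0$ there is exactly one admissible distribution $W$ such that*

$$
F_{d,\gamma/(\sigma^2\kappa)}\Big(\sum_{k=1}^{d-1}V_k\Big)\sim W\qquad\text{for independent }d\sim\tilde P,\ V_k\sim W.
\tag{3}
$$

*Let $W_0$ be the solution for $\nu=0$, and choose $\kappa=\langle1/g_d(\sum_{k=1}^dV_k)\rangle$, averaged over independent $d\sim P$ and $V_k\sim W_0$. Then, in distribution,*

$$
\epsilon_o\longrightarrow\frac1{\gamma/\sigma^2+\kappa\,g_d\big(\sum_{k=1}^dV_k\big)}\qquad\text{for independent }d\sim P,\ V_k\sim W.
\tag{4}
$$

**(b) Local normalisation.** *The distribution $W_0$ is discrete. Given $d$, draw $V_1,\dots,V_d$ independently from $W_0$ and set*

$$
\kappa=1\Big/g_d\Big(\sum_{k=1}^dV_k\Big),\qquad U_k=F_{d,0}\Big(\sum_{l\ne k}V_l\Big).
\tag{5}
$$

*Then draw the $V_k^{\rm loc}$ independently from distributions $W_{\rm loc}(\,\cdot\mid V_k,U_k)$. There is exactly one family $W_{\rm loc}$ of admissible distributions such that, for $d\sim\tilde P$ and all atoms $V,U$ of $W_0$,*

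$$
F_{d,\gamma/(\sigma^2\kappa)}\Big(\sum_{k=1}^{d-1}V_k^{\rm loc}\Big)\sim W_{\rm loc}(\,\cdot\mid V,U)\qquad\text{conditionally on }U_d=V,\ V_d=U.
\tag{6}
$$

*With this family and $d\sim P$ we have, in distribution,*

$$
\epsilon_o\longrightarrow\frac1{\gamma/\sigma^2+g_d\big(\sum_{k=1}^dV_k^{\rm loc}\big)\big/g_d\big(\sum_{k=1}^dV_k\big)} .
\tag{7}
$$

*In both cases the learning curve tends to the mean of the limit, and iteration of the fixed point equation from the zero message converges to the stated solution.*

The means of (4) and (7) are the learning curves of Urry and Sollich (2013, Sections 4.1 and 4.3). Convergence in distribution also gives their predictions for the spread of prior and posterior variances. Equation (6) writes out the update with the consistency constraint, which they describe in words and attribute to their replica analysis.

## 2. The Random Walk Kernel

We will need to cut graphs without changing their edge weights. We therefore work with *marked graphs*, in which each vertex carries an integer $d_j\ge\max(1,\deg j)$ and a number $t_j\ge0$. The matrices $S$ and $\hat C=\phi(S)$ are defined using the marks $d_j$, and $T=\operatorname{diag}(t_j)$. Subgraphs keep their marks.

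On a finite marked graph, $|z^{\mathrm T}Sz|\le\sum_{ij}A_{ij}z_i^2/d_i\le z^{\mathrm T}z$. Since $a\ge2$, this and the non-negativity of the $c_q$ give

$$
0\preceq\hat C\preceq I,\qquad \hat C_{ij}\ge0,\qquad \hat C_{jj}\ge c_0>0.
\tag{8}
$$

Next let $L(x)=J+xX$, and let $L'(x)$ be $L(x)$ with row and column $0$ deleted. We use only two properties of $J$ and $X$:

$$
L'(x)^{-1}\text{ has polynomial entries},\qquad\text{the Schur complement of }L'(x)\text{ in }L(x)\text{ is }\phi(x).
\tag{9}
$$

For the first, note that $L'$ has two zero diagonal blocks and two triangular off-diagonal blocks with diagonal $-\mathrm i$. Its determinant is thus a non-zero constant. For the second, substitution in (1) gives $L(x)u(x)=\phi(x)e_0$, where

$$
u_0=1,\qquad u_q=x^q,\qquad \mathrm i\,u_{\hat q}=\tfrac12\sum_{r=q}^pc_rx^{r-q}.
$$

A smaller pair of matrices also satisfies (9). Let $Z$ be the $p\times p$ cyclic shift, $(Zh)_q=h_{q-1\bmod p}$, and take

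$$
J=(1-1/a)Z-I+E,\qquad X=Z/a.
\tag{10}
$$

Now $L'$ is triangular with diagonal $-1$, and $u_q=(1-1/a+x/a)^q$. The proof below therefore establishes the theorem for these real matrices as well.

## 3. Posterior Variances

### 3.1 Finite Graphs

Suppose that vertex $j$ receives $\gamma_j$ examples, and give it the mark

$$
t_j=\gamma_j/(\sigma^2\kappa_j).
\tag{11}
$$

The rescaled process $\hat f_j=\sqrt{\kappa_j}f_j$ has covariance $\hat C$, and the data amount to observing $T^{1/2}\hat f$ in standard Gaussian noise. On any finite marked graph, set

$$
Q=I+T^{1/2}\hat CT^{1/2},\qquad R=T^{1/2}Q^{-1}T^{1/2},\qquad \Sigma=\hat C-\hat CR\hat C.
\tag{12}
$$

Gaussian conditioning shows that $\Sigma$ is the posterior covariance of $\hat f$, so that $\epsilon_o=\Sigma_{oo}/\kappa_o$. We will use

$$
R=T-T\Sigma T,\qquad 0\preceq R\preceq T,\qquad \frac{c_0^2}{1+\sum_j\hat C_{oj}^2t_j}\le\Sigma_{oo}\le1.
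\tag{13}
$$

The identity follows from $T^{1/2}\Sigma T^{1/2}=I-Q^{-1}$, and the bounds on $R$ from $Q\succeq I$. For the bounds on $\Sigma_{oo}$, the Woodbury identity gives $\Sigma_{oo}=z^{\mathrm T}B^{-1}z$ with $z=\hat C^{1/2}e_o$ and $B=I+\hat C^{1/2}T\hat C^{1/2}\succeq I$. Now apply (8) and the Cauchy–Schwarz inequality $(z^{\mathrm T}z)^2\le(z^{\mathrm T}B^{-1}z)(z^{\mathrm T}Bz)$.

### 3.2 Locality

Let $\mathcal T$ be a rooted marked tree, possibly infinite. A sequence of finite rooted marked graphs *approximates* $\mathcal T$ if each ball around the root eventually coincides with that of $\mathcal T$, with the same marks $d_j$, and each $t_j$ converges to its value on $\mathcal T$. Outside these balls the graphs are arbitrary, and in particular may have cycles. We call $\mathcal T$ *stable* if every entry $R_{ij}$ converges along every approximating sequence. Interleaving two sequences shows that the limits then depend only on $\mathcal T$.

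We now prove the following locality property.

> *Fix a tree with marks $d_j$, and constants $\kappa_j$ bounded away from zero. If the $t_j$ are given by (11) with $\gamma_j\sim\mathrm{Poisson}(\nu)$, then the tree is almost surely stable.*

For positive integers $\tau$ and $\ell$, with $\ell$ even, consider the polynomials

$$
r(x)=(1-\tau x/\ell)^\ell,\qquad \psi(x)=\frac{1-r(x)}x .
$$

For $x\ge1$ we have $0\le1/x-\psi(x)\le r(x)$. On every finite graph, therefore, $0\preceq Q^{-1}-\psi(Q)\preceq r(Q)$, and so

$$
\big|(Q^{-1})_{ij}-\psi(Q)_{ij}\big|\le r(Q)_{ii}+r(Q)_{jj}.
\tag{14}
$$

Both the approximation and its error bound are entries of polynomials in $Q$. They depend only on a finite ball, so they are defined on $\mathcal T$ and converge along any approximating sequence. It is thus enough to show that on $\mathcal T$ the right side of (14) almost surely has infimum zero over $(\tau,\ell)$. As it is non-negative, this follows if its mean can be made arbitrarily small.

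We compute this mean in a sufficiently large finite ball. We have $|1-y|\le e^{-y}$ for $0\le y\le1$, and $|1-y|\le e^{y-2}$ for $y\ge1$. Hence

$$
r(x)\le e^{-\tau}+e^{\tau x-2\ell}\qquad(x\ge1).
$$

Choose a constant $b$ with $t_j\le b\gamma_j$ for all $j$. The entry $((Q-I)^k)_{ii}$ is a combination of products $t_{j_1}\cdots t_{j_k}$. By (8), its coefficients are non-negative and sum to $(\hat C^k)_{ii}\le1$. Hölder's inequality therefore bounds its mean by $\langle(b\gamma)^k\rangle$. Summing the exponential series gives

$$
\langle r(Q)_{ii}\rangle\le e^{-\tau}+e^{\tau-2\ell}\langle e^{\tau b\gamma}\rangle .
$$

The last average is finite because $\gamma$ is Poisson. Letting $\ell\to\infty$ and then $\tau\to\infty$ proves the claim, since there are only countably many pairs $i,j$.

The case $\nu=0$ shows that every tree with $T=0$ is stable.

## 4. Exact Learning Curves

Take a finite marked graph with all $t_j>0$, and form the block matrix

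$$
H=J\otimes I+X\otimes S+E\otimes T^{-1}.
$$

Each row of $H$ is labelled by an index $\alpha$ of $J$ and a vertex. The cavity equations come from inverting $H$ by blocks, once for each kind of label.

**Eliminating the indices $\alpha\ne0$.** By (9), the block $L'(S)$ is invertible. Its Schur complement is $\hat C+T^{-1}$, which is positive definite with inverse $R$. So $H$ is invertible, and block inversion gives

$$
(H^{-1})_{\alpha\beta}=\pi_{\alpha\beta}(S)+u_\alpha(S)\,R\,v_\beta(S).
$$

Here $\pi$ is $L'^{-1}$ bordered by zeros. The column $u=(1;-L'^{-1}L_{\bullet0})$ and the row $v=(1,-L_{0\bullet}L'^{-1})$ are formed from the off-diagonal blocks of $L$. All three have polynomial entries.

For arbitrary marks $t_j\ge0$, we define the *message* of a finite graph with root $o$ by

$$
V_{\alpha\beta}=\frac1{d_o}\big[\pi_{\alpha\beta}(S)+u_\alpha(S)\,R\,v_\beta(S)\big]_{oo}.
\tag{15}
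$$

In particular $d_oV_{00}=R_{oo}$. Both $V$ and $\Sigma_{oo}$ depend continuously on the entries of $S$ and $R$ within a fixed distance of the root. On a stable tree they therefore converge along every approximating sequence, and we define them there by these limits.

**Eliminating the vertices $j\ne o$.** The *branches* of a rooted tree are the components left when $o$ is removed, each rooted at a neighbour $k$ of $o$. Write $V_k$ for their messages, and put $Y=\sum_kV_k$, $d=d_o$ and $t=t_o$. We claim the following.

> *If a tree and its branches are stable, then $M$ is invertible, $t+g_d(Y)\ge1$, and*
> $$
> V=F_{d,t}(Y),\qquad \Sigma_{oo}=\frac1{t+g_d(Y)}.
> \tag{16}
> $$

Suppose first that the tree is finite and all $t_j>0$, so that $dV$ is the root block of $H^{-1}$. Deleting the root from $H$ leaves the direct sum of the corresponding matrices for the branches. These are coupled to the root by the blocks $X/\sqrt{dd_k}$. The Schur complement formula gives

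$$
(dV)^{-1}=J+E/t-\sum_k\frac{X(d_kV_k)X}{dd_k},\qquad\text{that is,}\qquad V^{-1}=M+dE/t .
$$

Hence $MV=I-dEV/t$. Taking determinants and using (13),

$$
\det M\,\det V=1-R_{oo}/t=t\,\Sigma_{oo}>0.
\tag{17}
$$

So $M$ is invertible, and $1/\det V=(1+g_d(Y)/t)\det M$. Comparison with (17) gives the second equation in (16), and the Sherman–Morrison formula gives the first. Also $t+g_d(Y)=1/\Sigma_{oo}\ge1$.

In the general case, apply this to the ball of radius $m$ with marks $t_j+1/m$. By stability of the branches, the resulting matrices $M_m$ tend to $M$. To see that $M$ is invertible, reset the root mark to $t=1$, which does not change $M_m$. In (17), the bounds (13) then keep $V$ bounded and $\Sigma_{oo}$ away from zero as $m\to\infty$. Thus $\det M_m$ stays away from zero. Restoring the root mark, we can pass to the limit in (16), because the denominators are at least $1$. This proves the claim.

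### 4.1 Global Normalisation

Let $\mathcal B$ be the random tree in which each vertex independently receives a mark $d\sim\tilde P$ and has $d-1$ children. Let $\mathcal T$ consist of a root joined to $d\sim P$ independent copies of $\mathcal B$. In both trees, give the vertices independent $\mathrm{Poisson}(\nu)$ counts $\gamma_j$.

Fix $\kappa>0$ and set $t_j=\gamma_j/(\sigma^2\kappa)$. Conditioning on the tree and applying Section 3.2 shows that $\mathcal B$ and $\mathcal T$ are almost surely stable. The branches of $\mathcal B$ are independent copies of $\mathcal B$. By (16), the distribution $W$ of its message therefore solves (3).

Finite trees are stable by continuity of (12). So (16) also shows that the matrices generated from $0$ by updates are the messages of finite trees with at most $d_j-1$ children at each vertex. Iterating (3) from $0$ produces the messages of successively deeper truncations of $\mathcal B$. These converge by stability, so the iteration tends to $W$, and $W$ is admissible.

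Now let $W'$ be any admissible solution. Place independent samples from $W'$ at depth $m$ of $\mathcal B$ and update towards the root. The result has distribution $W'$. The updates are continuous wherever they are defined, so we can replace the samples by matrices generated from $0$ while changing the result by less than $1/m$. It then becomes the message of a finite tree that agrees with $\mathcal B$ above depth $m$. By stability this tends to the message of $\mathcal B$, and hence $W'=W$.

It remains to return to the graph $G$. By Appendix A, the neighbourhoods of two independent uniform vertices, with their counts, converge in distribution to two independent copies of $\mathcal T$. The entry $\hat C_{ii}$ is bounded and depends only on a ball of fixed radius. Taking first and second moments therefore gives

$$
n^{-1}\operatorname{tr}\hat C\longrightarrow\langle\hat C_{oo}\rangle_{\mathcal T}\qquad\text{in probability}.
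$$

Equation (16) with $T=0$ reads $\hat C_{oo}=1/g_d(Y)$, so this limit is the constant $\kappa$ of the theorem.

By Skorokhod's representation theorem, we may assume that the neighbourhoods of $o$ and the normalising constant converge almost surely. The graphs, marked by (11), then approximate $\mathcal T$. Stability and (16) give

$$
\epsilon_o=\frac{\Sigma_{oo}}{\kappa_o}\longrightarrow\frac1{\kappa\,(t_o+g_d(Y))}=\frac1{\gamma_o/\sigma^2+\kappa\,g_d(Y)},
\tag{18}
$$

which is (4). The means converge because $0\le\epsilon_o\le1/c_0$. This proves part (a).

### 4.2 Local Normalisation

Now mark $\mathcal T$ by (11) with $\kappa_j=\hat C_{jj}$, computed on the whole tree. These constants are at least $c_0$, depend only on finite balls, and do not depend on the counts. So $\mathcal T$ and its branches are again almost surely stable, and (18) holds with $\kappa=\hat C_{oo}$. Only the joint distribution of the incoming messages remains to be found.

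For a branch at the root, write $V_k^{\rm loc}$ for its message with these marks, and $V_k$ for its *prior message*, obtained by setting $T=0$. The $V_k$ are independent with distribution $W_0$. By (15) with $R=0$, they depend only on finite balls, so $W_0$ is discrete. Equation (16) identifies the quantities in (5): $\kappa$ is $\hat C_{oo}$, and $U_k$ is the prior message sent into branch $k$ by the rest of the tree.

The rest of the tree affects the marks in branch $k$ only through $U_k$. Indeed, given the branch and $U_k$, repeated use of (16) with $T=0$ determines the prior messages on all its edges in both directions, and hence all its $\kappa_j$. We can therefore write

$$
V_k^{\rm loc}=\Phi(\mathcal B_k,U_k)
$$

for a fixed function $\Phi$, where $\mathcal B_k$ is the branch together with its counts. Define $W_{\rm loc}(\,\cdot\mid V,U)$ as the distribution of $\Phi(\mathcal B,U)$ given that $\mathcal B$ has prior message $V$.

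Now condition on $d$ and $V_1,\dots,V_d$. This fixes $\kappa$ and every $U_k$. The branches remain independent, each being conditioned only on its own prior message. Hence the $V_k^{\rm loc}$ are independent with distributions $W_{\rm loc}(\,\cdot\mid V_k,U_k)$, and (18) becomes (7).

The same reasoning applies at the root of $\mathcal B$, once we attach an independent $d$th branch to supply the incoming prior message $V_d$. The prior message of $\mathcal B$ itself is $U_d$, so (16) for $\mathcal B$ becomes (6).

Finally, start from the zero message or from any admissible solution of (6). Applying this conditioning at each generation shows that $m$ iterations of (6) amount to sampling messages at depth $m$ and updating towards the root with the true $\kappa_j$. As in Section 4.1, stability makes the result converge to $\Phi(\mathcal B,U)$. This gives admissibility, uniqueness and convergence of the iteration, and completes the proof of the theorem. ∎

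## 5. The Consistency Constraint: A Concrete Example

For their numerical work, Urry and Sollich (2013, Section 4.3) simplify (6) by drawing the incoming prior message afresh from $W_0$ at each update. The close agreement with simulations led them to conjecture that this is still exact. We show that it is not, so that part (b) cannot be stated in the simplified form.

Take $p=a=2$, $P(2)=\eta$ and $P(1)=1-\eta$, with $\eta$ small. All branches are finite, so the simplified equation has a unique solution, obtained by updating from the leaves. By (16), it predicts the error $\tilde\epsilon=\langle\Sigma_{oo}/\kappa_o\rangle$ with marks $t_j=\gamma_j/(\sigma^2\tilde\kappa_j)$. Here $\tilde\kappa_o=\kappa_o$. For $j\neq o$, $\tilde\kappa_j$ is the value of $\hat C_{jj}$ after everything on the root's side of $j$ is replaced by an independent copy of $\mathcal B$.

Let $\epsilon$ be the true limiting error. Since $0\preceq T-R=T\Sigma T\preceq T^2$, we may replace $R$ by $T$ in (12) with a mean error of order $\sigma^{-4}$. Hence

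$$
\lim_{\sigma^2\to\infty}\sigma^2(\epsilon-\tilde\epsilon)=\nu\langle\Delta\rangle,\qquad \Delta=\sum_j\frac{\hat C_{oj}^2}{\kappa_o}\Big(\frac1{\tilde\kappa_j}-\frac1{\kappa_j}\Big).
$$

The variable $\Delta$ is bounded by (8), and vanishes if every sampled degree is $1$. Here $\hat C=(I+S)^2/4$. Its diagonal entries are $1/2$ on a single edge and at the centre of a three-vertex path, and $3/8$ at the ends of that path. Three configurations contribute to first order in $\eta$:

| Configuration | Probability, up to $O(\eta^2)$ | $\Delta$ |
|---|---|---|
| Single edge; the resampled neighbour of its far end has degree 2 | $2\eta$ | $\frac12\big(\frac83-2\big)=\frac13$ |
| Root at an end of a three-vertex path | $2\eta$ | $\frac1{24}\big(2-\frac83\big)=-\frac1{36}$ |
| Root at the centre of a three-vertex path | $\eta$ | $2\cdot\frac14\big(2-\frac83\big)=-\frac13$ |

Thus $\langle\Delta\rangle=5\eta/18+O(\eta^2)$. For $\nu>0$, small $\eta>0$ and large $\sigma^2$, the simplified equation underestimates the error. The coefficient of $\eta$ is continuous in $a$, so the same holds for $a$ slightly above $2$.

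## 6. Conclusions and Further Work

We have shown that the cavity learning curves are exact on large random graphs, for both normalisations and any degree distribution of finite mean. The recursion is a Schur complement identity. Long cycles can be ignored because the error in the polynomial approximation (14) is itself bounded by a local quantity. Local normalisation needs no further estimate, only a conditioning on the prior messages.

We have not given a rate of convergence in $n$, or bounded the error of the simplified equation in general. Either would help to explain the accuracy that Urry and Sollich observed on graphs with a few hundred vertices. Our proof also does not address mismatch between teacher and student, where the error is no longer a posterior variance.

## Appendix A. Local Structure of the Random Graphs

We show that the neighbourhoods of two independent uniform vertices of $G$ converge to independent copies of $\mathcal T$. This is standard for the configuration model (see, for example, Dembo and Montanari, 2010). To cover uniform *simple* graphs with only a finite mean degree, we use a switching argument of the kind found in McKay (1985).

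Give each vertex as many labelled half-edges as its degree. Every simple graph arises from the same number of pairings of half-edges, so we may take a uniform simple pairing. Because the degree distribution and its mean both converge, the degrees are uniformly integrable. Any $o(n)$ vertices therefore carry $o(n)$ half-edges, and in particular $d_{\max}=o(n)$.

Condition on a bounded number of pairs, and let $h$ be one of the remaining half-edges, with partner $x$. Independently select a uniform remaining half-edge $y\ne h$, with partner $z$. Suppose that these four half-edges lie at distinct vertices, and that replacing the pairs $hx,yz$ by $hy,xz$ leaves the graph simple. In that case make the replacement and select $x$ in place of $y$. Otherwise do nothing.

This operation is an involution on pairings with a selected half-edge, so it preserves their uniform distribution. The replacement can fail only if $y$ or $z$ lies at a vertex equal or adjacent to the vertex of $h$ or of $x$. There are at most $2d_{\max}=o(n)$ such vertices, so failure has probability $o(1)$. The partner of $h$ is therefore uniform among the remaining half-edges, up to $o(1)$ in total variation. In particular, it lies at a new vertex of degree $d$ with probability $\tilde P(d)+o(1)$.

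Any specified pair of finite tree neighbourhoods is revealed in a bounded number of such steps, starting from two roots whose degrees are asymptotically independent with distribution $P$. Exploring one generation further rules out edges between boundary vertices. The probability of the pair thus tends to its probability under two independent copies of $\mathcal T$, and these limiting probabilities sum to one. Finally, the multinomial example counts at any fixed number of distinct vertices converge to independent $\mathrm{Poisson}(\nu)$ variables.
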